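# Combining Two Class Errors into One Interval in Adversarial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training with class-dependent perturbation bounds redistributes error between classes. Zhou, Yang, and Wu (2023) quantified this effect by computing the natural errors of the optimal robust linear classifier for two Gaussian classes whose standard deviations differ by a factor $K$. In this study, a short, self-contained proof of their theorem is given. The two class errors are written as the two tails of a single Gaussian variable, which turns a classifier into an interval whose endpoints have ratio at most $K$. One identity then shows which interval is best. The error is never differentiated, and no stationary points or limits are compared. The argument also gives existence and uniqueness of the optimum, and it covers anti-adversarial perturbations without change.

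## Introduction

The natural error of a classifier is measured on clean samples, whereas its robust error is measured after each sample has been perturbed. For a linear score, the adversary of a sample $\boldsymbol x$ with label $y\in\{-1,+1\}$ is

$$
\boldsymbol x_{\text{adv}}=\boldsymbol x+\arg\min_{\|\boldsymbol\delta\|_\infty\le\epsilon}\;y\big(\boldsymbol w^\top(\boldsymbol x+\boldsymbol\delta)+b\big). \tag{1}
$$

Replacing the minimum by a maximum gives its anti-adversary.

Xu et al. (2021) computed the class-wise errors of the optimal robust linear classifier for two Gaussian classes with different variances and a common bound $\epsilon$. Zhou, Yang, and Wu (2023) allowed each class its own bound and direction. Their Theorem 1, the main result considered here, gives the natural errors under unequal bounds. Their Theorem 2 is a companion for imbalanced classes.

The obstacle in Theorem 1 is that Gaussian densities with different variances cross twice, even in one dimension. The best linear rule is therefore not a Bayes rule, and its error is a nonconvex function of the intercept with two stationary points. Existing arguments locate these points by differentiation, after which global optimality still has to be established. This study avoids that analysis by optimizing an interval instead of an intercept.

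The contributions are the following:

- Theorem 1 of Zhou, Yang, and Wu is derived from the Cauchy–Schwarz inequality and one identity, Eq. (10), whose two terms are maximized by the same interval.
- The proof includes existence and uniqueness, treats both perturbation directions at once, and restricts only the sum of the two bounds.

## Related Work

### Optimal Linear Classifiers for Gaussian Classes

Anderson and Bahadur (1962) studied linear rules for Gaussian classes with different covariances. The description of a rule by its two standardized margins is taken from them. Xu et al. (2021) showed by contradiction that the optimal weights are equal and then solved for the intercept. Zhong and Tandon (2024) followed the same route. Zhou, Yang, and Wu (2023) adopted the model of Xu et al. and placed their proofs in separate online material, which was not available for this study.

A shorter proof can be assembled from other work. For classes with a common covariance, Hu et al. (2023, Appendix A.2) obtained the weights from the Cauchy–Schwarz inequality, and that device is reused here. For unequal variances in one dimension, Vysogorets, Ahuja, and Kempe (2024, Appendix B.1) found both stationary thresholds, excluded one by monotonicity, and compared the other with the thresholds $\pm\infty$. This combination is the simplest complete earlier route known to me, and it is the baseline used below. The imbalanced case with equal variances and a common bound was solved by Dobriban et al. (2020, Theorem 6.3).

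### Optimal Intervals

The shortest interval of a given probability under a unimodal density has equal density at its endpoints (Casella and Berger 2002, Theorem 9.3.2). The multiplicative form of this condition, $a\,p(a)=c\,p(c)$, appears in confidence intervals for a variance (Tate and Klett 1959). Proving such optimality by subtracting a multiple of the constraint goes back to Neyman and Pearson (1933). The step added here is the reduction of the robust classification problem to an interval problem of this kind. None of the cited results is assumed in the proofs.

## Theoretical Investigation

The setting and the results are stated in this section and proved in the next.

### Notation

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\mathbf 1=(1,\dots,1)\in\mathbb R^d$. Subscripts $\pm$ refer to the classes $y=\pm1$. The data follow

$$
\boldsymbol x\mid y\sim\mathcal N\big(y\eta\mathbf 1,\ \sigma_y^2\boldsymbol I\big),\qquad \sigma_-=\sigma,\quad \sigma_+=K\sigma, \tag{2}
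$$

where $\eta,\sigma>0$ and $K\ge1$. A linear classifier is either constant or of the form $f(\boldsymbol x)=\operatorname{sign}(\boldsymbol w^\top\boldsymbol x+b)$ with $\|\boldsymbol w\|_2=1$.

Perturbations are measured in the $\ell_\infty$ norm, as in the model of Xu et al. Class $y$ has a signed bound $\epsilon_y$. Its samples are replaced by adversaries with bound $\epsilon_y$ if $\epsilon_y\ge0$, and by anti-adversaries with bound $|\epsilon_y|$ otherwise.

The error probabilities on class $y$ before and after this replacement are $\mathcal R_{\text{nat}}(f,y)$ and $\mathcal R_{\text{rob}}(f,y)$. An optimal robust linear classifier $f_{\text{rob}}$ minimizes

$$
\mathcal R_{\text{rob}}(f)=\sum_y\Pr(y)\,\mathcal R_{\text{rob}}(f,y)
$$

over all linear classifiers. The only assumption on the bounds is

$$
D:=\frac{\sqrt d\,(2\eta-\epsilon_--\epsilon_+)}{\sigma}>0. \tag{3}
$$

### Case I: Classes with Different Variances

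**Theorem 1.** *Let the classes in Eq. (2) be equally likely, let $K>1$, and assume Eq. (3). Then $f_{\text{rob}}$ exists, is unique, and satisfies*

$$
\begin{aligned}
\mathcal R_{\text{nat}}(f_{\text{rob}},-1)&=\Phi\Big(B-K\sqrt{B^2+q(K)}-\frac{\sqrt d}{\sigma}\epsilon_-\Big),\\
\mathcal R_{\text{nat}}(f_{\text{rob}},+1)&=\Phi\Big(-KB+\sqrt{B^2+q(K)}-\frac{\sqrt d}{K\sigma}\epsilon_+\Big),
\end{aligned} \tag{4}
$$

*where $B=\frac{D}{K^2-1}$ and $q(K)=\frac{2\log K}{K^2-1}$.*

Theorem 1 of Zhou, Yang, and Wu is the case $\epsilon_-=\epsilon$ and $\epsilon_+=\rho\epsilon$ with $0\le\epsilon,\rho\epsilon<\eta$. There Eq. (3) holds, and

$$
B=\frac{2}{K^2-1}\cdot\frac{\sqrt d\,\big(\eta-\epsilon(1+\rho)/2\big)}{\sigma}.
$$

Taking $\epsilon_-=-\epsilon$ instead gives their combination of adversaries and anti-adversaries.

### Case II: Classes with Different Proportions

**Theorem 2.** *Let $K=1$ and $\Pr(y=-1)=V\Pr(y=+1)$ with $V>1$, and assume Eq. (3). Then $f_{\text{rob}}$ exists and is unique. With $A=D/2$, it satisfies*

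$$
\mathcal R_{\text{nat}}(f_{\text{rob}},y)=\Phi\Big(-A+y\,\frac{\log V}{2A}-\frac{\sqrt d}{\sigma}\epsilon_y\Big),\qquad y=\pm1. \tag{5}
$$

The choice $\epsilon_-=\epsilon$ and $\epsilon_+=\rho\epsilon$ gives Theorem 2 of Zhou, Yang, and Wu. This case needs only the classical likelihood-ratio argument and is included for completeness.

## Methodology

### Margin Calculation

The standardized margins of a nonconstant linear classifier are

$$
z_y=\frac{\eta\,\boldsymbol w^\top\mathbf 1+yb-\epsilon_y\|\boldsymbol w\|_1}{\sigma_y},\qquad y=\pm1.
$$

**Lemma 1.** *Every nonconstant linear classifier has $\mathcal R_{\text{rob}}(f,y)=\Phi(-z_y)$ and*

$$
z_-+Kz_+\le D. \tag{6}
$$

*Every pair of real numbers with $z_-+Kz_+=D$ arises from exactly one classifier, and this classifier has*

$$
\mathcal R_{\text{nat}}(f,y)=\Phi\big(-z_y-\sqrt d\,\epsilon_y/\sigma_y\big). \tag{7}
$$

*Proof.* On the ball $\|\boldsymbol\delta\|_\infty\le r$, the extreme values of $\boldsymbol w^\top\boldsymbol\delta$ are $\pm r\|\boldsymbol w\|_1$. For either sign of $\epsilon_y$, the perturbed signed score is thus $y(\boldsymbol w^\top\boldsymbol x+b)-\epsilon_y\|\boldsymbol w\|_1$. Given $y$, it has law $\mathcal N(\sigma_yz_y,\sigma_y^2)$, so it is negative with probability $\Phi(-z_y)$.

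Adding the two means cancels $b$, and the Cauchy–Schwarz inequality gives

$$
\sigma(z_-+Kz_+)=2\eta\,\boldsymbol w^\top\mathbf 1-(\epsilon_-+\epsilon_+)\|\boldsymbol w\|_1\le(2\eta-\epsilon_--\epsilon_+)\|\boldsymbol w\|_1\le\sigma D.
$$

Equality holds throughout exactly when $\boldsymbol w=\mathbf 1/\sqrt d$. For this $\boldsymbol w$, varying $b$ traces the line $z_-+Kz_+=D$ once. Removing the perturbation adds $\sqrt d\,\epsilon_y$ to the score, which gives Eq. (7). ∎

### Proof of Theorem 1

**A classifier is an interval.** Put $m=D/(K-1)=(K+1)B$. For a nonconstant classifier, put $a=m-z_+$ and $c=m+z_-$. Its two class errors are the tails of $\mathcal N(m,1)$ below $a$ and above $c$, so Lemma 1 reads

$$
1-2\mathcal R_{\text{rob}}(f)=\int_a^c\varphi(x-m)\,dx,\qquad c\le Ka. \tag{8}
$$

Constant classifiers have error $1/2$. Every classifier with smaller error therefore has $a<c\le Ka$, which forces $a>0$.

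**The best interval.** Put $s=B+\sqrt{B^2+q(K)}$, so that $s>0$ and $s(s-2B)=q(K)$. The function $h(x)=x\,\varphi(x-m)$ takes the same value $\lambda>0$ at $s$ and $Ks$, because

$$
\frac{h(Ks)}{h(s)}=K\exp\Big(-\frac{K^2-1}{2}\,s(s-2B)\Big)=1. \tag{9}
$$

On $(0,\infty)$, the function $\log h(x)=\log x-(x-m)^2/2+\text{const}$ is strictly concave. Hence $h>\lambda$ on $(s,Ks)$, and $h<\lambda$ outside $[s,Ks]$. For $0<a<c\le Ka$, write

$$
\int_a^c\varphi(x-m)\,dx=\int_a^c\frac{h(x)-\lambda}{x}\,dx+\lambda\log\frac ca. \tag{10}
$$

The first term is uniquely maximized by $(a,c)=(s,Ks)$, the interval on which its integrand is positive. The second term is at most $\lambda\log K$, and the same interval attains this value.

By Lemma 1, exactly one classifier has $(a,c)=(s,Ks)$. Its error is below $1/2$ by Eq. (8), so it is the unique optimum. Its margins are

$$
z_-=Ks-m=K\sqrt{B^2+q(K)}-B,\qquad z_+=m-s=KB-\sqrt{B^2+q(K)},
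$$

and Eq. (7) gives Eq. (4). ∎

### Proof of Theorem 2

Put $t=A-z_+$. Eq. (6) says that $z_-\le A+t$, and hence

$$
(1+V)\,\mathcal R_{\text{rob}}(f)\ge\int_{-\infty}^t\varphi(x-A)\,dx+\int_t^\infty V\varphi(x+A)\,dx,
$$

with equality exactly when $z_-=A+t$. The constant classifiers give the values of the right side at $t=\pm\infty$.

Since $\varphi(x-A)/\varphi(x+A)=e^{2Ax}$, the right side uses the smaller integrand at every point exactly when $t=\log V/(2A)$. By Lemma 1, the unique optimum therefore has $z_y=A-y\log V/(2A)$, and Eq. (7) gives Eq. (5). ∎

### Summarization

The proof of Theorem 1 compares with the baseline as follows.

| Step | Baseline | This study |
|---|---|---|
| Weights | Cauchy–Schwarz | Cauchy–Schwarz |
| Candidate | Differentiate the error and find both stationary intercepts | Check Eq. (9) |
| Global optimality | Exclude one root, then compare the other with $b=\pm\infty$ | Read off from Eq. (10) |
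| Class errors | Substitute the intercept and simplify | Subtract $m$ from the endpoints |

Eq. (9) is algebraically the usual first-order condition. Some such equation has to appear, because the formulas in Eq. (4) are built from its root. In the baseline it is only a necessary condition. In the interval form it is sufficient for a unique global optimum, so neither the second root nor the intercept is computed.

## Conclusions

This study reproves the class-wise error formulas of Zhou, Yang, and Wu over their full parameter range. With different variances, a linear classifier that beats chance corresponds to an interval of logarithmic length at most $\log K$. The best such interval is a superlevel set of one log-concave function. The perturbation directions and bounds enter this interval problem only through $D$, so adversaries and anti-adversaries share one proof.
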